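# How Much Can Overlapping Computation with Transmission Reduce the Age of Information?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device that processes status updates before sending them can compute one update while it transmits another. We bound what this overlap can gain in age of information (AoI). The model has $n$ non-preemptive servers in tandem, jobs generated at will, and general service times with finite second moments, independent across jobs. The benchmark is a threshold policy that keeps one update in the system at a time. For independent stages and a fixed operating point, every lossless first come first serve policy is matched by a threshold policy within factors $3n/(2n+1)$ in average AoI and $2n/(n+1)$ in average peak AoI, simultaneously. Both factors are best possible. For $n=2$ they equal $6/5$ and $4/3$, and they also hold when computation and transmission times are negatively dependent. If the stages are arbitrarily dependent and the operating point may change from job to job, the best fixed threshold policy is within $3/2$ of every lossless policy in average AoI. No smaller constant works for all $n$. Against arbitrary packet management, with independent stages and a fixed operating point, the factor in average AoI is at most $2$.

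## I. Introduction

In edge computing, a measurement is often compressed or partly processed before it is sent. Longer processing shortens the transmission, and both steps add to the age of the information at the monitor. Zou, Ozel and Subramaniam [1], [2] modeled this as two queues in tandem with coupled mean service times. They computed the average AoI [3] and the average peak AoI [4] of particular queueing disciplines, and optimized the operating point numerically. This leaves open how much better any other way of running the two servers could do.

For one server, the optimal generation policy is a threshold rule [5], [6]. The same rule can be used in a tandem by waiting for each update to be delivered before generating the next. Zhu and Gong [7] call this the long wait policy. They show by example that it is suboptimal for two stages, and they propose heuristics that overlap the stages. Moltafet et al. [8] compare one and two outstanding updates under geometric delays by solving Markov decision processes numerically. For given generation times, Bedewy et al. [9] show that last generated first serve is optimal among non-preemptive work-conserving multihop policies. For new-better-than-used service times, they also bound its gap to all causal policies by about twice the total mean service time. We know of no earlier bound, valid for general distributions, on the loss from keeping one update in the system.

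In this paper, we bound this loss under three sets of assumptions.

1. **Independent stages, fixed operating point, no discarding.** The loss is at most a factor $3n/(2n+1)$ in average AoI and $2n/(n+1)$ in average peak AoI. One threshold achieves both bounds, and both are sharp (Theorem 1). In the model of [7], no policy therefore improves on the long wait policy by more than a factor $6/5$.
2. **Arbitrary dependence, adaptive operating points, no discarding.** The loss in average AoI is at most a factor $3/2$, which is sharp as $n\to\infty$ (Theorem 2).
3. **Independent stages, fixed operating point, arbitrary discarding.** The loss in average AoI is at most a factor $2$ (Theorem 3). We do not claim that this constant is sharp.

For two stages with constant computation times, the first two results also hold against policies that discard. The main step toward Theorem 1 is a reduction of the controlled tandem to a single server, which bounds both metrics from below at once.

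## II. The Tandem Queue Model

A job visits servers $1,\dots,n$ in order and is then delivered to the monitor. Each server handles one job at a time and never interrupts a service. There are buffers between the servers. Jobs are generated at will, and a job's time stamp is the time it enters server 1. Poisson arrivals are treated in Section III-E. For $n=2$, server 1 computes and server 2 transmits.

### A. Operating Points and Policies

An *operating point* $\theta$ is a joint distribution of nonnegative service times $(S_1,\dots,S_n)$ with finite second moments. We write
$$m_k=\mathbb E[S_k],\qquad Z=S_1+\dots+S_n,\qquad m=\mathbb E[Z]>0 .$$
The set $\Theta$ of available operating points is arbitrary. In [1], the two times are independent and $m_2=g(m_1)$ for a decreasing function $g$. Each job is assigned an operating point when it is generated. Its service times are then drawn from that distribution, independently of the past.

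A *policy* decides when to generate jobs, which operating points to use, when to start each service, and which packets to discard. It may randomize and may observe the whole history, but it does not see service times in advance. It is *static* if it uses a single operating point. It is *lossless* if every job visits every server in first come first serve order.

We index the delivered jobs that were generated after all previously delivered jobs. Job $i$ is generated at $t_i$ and delivered at $t_i'$, with $t_0=t_0'=0$. Put $X_i=t_i-t_{i-1}$ and $T_i=t_i'-t_i$. We consider policies with $t_i\to\infty$ almost surely and $\mathbb E[t_i']<\infty$. The AoI is $\Delta(t)=t-t_i$ on $[t_i',t_{i+1}')$. The average AoI, defined as in [6], and the average peak AoI are
$$\bar\Delta=\limsup_{N\to\infty}\frac{\mathbb E\int_0^{t_N'}\Delta(t)\,dt}{\mathbb E[t_N']},\qquad \bar A=\limsup_{N\to\infty}\frac1N\sum_{i=1}^N\mathbb E[X_i+T_i].$$
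Summing the trapezoids under the AoI curve gives, for every $\gamma$,
$$\int_0^{t_N'}(\Delta(t)-\gamma)\,dt=\sum_{i=1}^N\Big[\frac{X_i^2}{2}+X_i(T_i-\gamma)\Big]+\frac{(T_N-\gamma)^2-\gamma^2}{2}.\tag{1}$$

We use only the following property of lossless policies.

**(L)** There is a filtration $(\mathcal G_i)$ such that $t_i$ and the operating point $\theta_i$ of job $i$ are $\mathcal G_{i-1}$-measurable. The service vector $(S_{i,1},\dots,S_{i,n})$ is $\mathcal G_i$-measurable and has conditional distribution $\theta_i$ given $\mathcal G_{i-1}$. Job $i+1$ enters each server after job $i$ has left it.

For a lossless policy, take $\mathcal G_i$ to be generated by the policy's randomization and the first $i$ service vectors.

### B. One Update at a Time

The *threshold policy* with parameter $b\ge0$ uses one operating point and sets $X_{i+1}=\max(b,Z_i)$, where $Z_i$ is the total service time of job $i$. No job ever waits, and the source only needs to learn when each delivery occurs. Define
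$$x_Z(b)=\mathbb E[\max(b,Z)],\qquad w_Z(b)=\frac{\mathbb E[\max(b,Z)^2]}{2x_Z(b)}\ \ge\ \frac{x_Z(b)}2 .$$
By (1), the threshold policy has
$$\bar\Delta_b=m+w_Z(b),\qquad \bar A_b=m+x_Z(b).$$
Let $\beta(Z)$ be the unique positive root of $\mathbb E[(Z-\beta)_+^2]=\beta^2$. The next lemma is the single server solution of [5], [6], in the form we need.

**Lemma 1.** *Let $Z\ge0$ have positive mean, and let $X\ge Z$ have finite second moment.*

*(i) $\mathbb E[X^2]\ge2\beta(Z)\mathbb E[X]$. Moreover, $\min_b w_Z(b)=w_Z(\beta(Z))=\beta(Z)$.*

*(ii) There is $b\ge 0$ with $x_Z(b)=\mathbb E[X]$ and $w_Z(b)\le \mathbb E[X^2]/(2\mathbb E[X])$.*

*Proof.* For every $b\ge0$ we have $(X-b)^2\ge(Z-b)_+^2$, with equality when $X=\max(b,Z)$. Equivalently,
$$X^2-2bX\ \ge\ \max(b,Z)^2-2b\max(b,Z).\tag{2}$$
For (i), take expectations with $b=\beta(Z)$. For (ii), take expectations with $b$ chosen so that $x_Z(b)=\mathbb E[X]$. Such a $b$ exists because $x_Z$ is continuous and unbounded, and $x_Z(0)\le\mathbb E[X]$. ∎

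The least average AoI of a threshold policy at $\theta$ is therefore
$$\Delta^\circ(\theta)=m+\beta(Z).$$

## III. Bounding Average AoI and Average Peak AoI

### A. Equivalent Single Server Queue

Fix an operating point and define
$$Y=\max_{1\le k\le n}\big[(S_1+\dots+S_k)-(m_1+\dots+m_{k-1})\big].$$
This variable measures how long a job holds up its successor, after crediting the successor with the mean time it needs to reach each server. We have $0\le Y\le Z$ and
$$y:=\mathbb E[Y]\ \ge\ \max_k m_k\ \ge\ m/n .$$

**Lemma 2.** *For every static policy with property (L), and any joint distribution of the stages, there is $b\ge0$ such that*
$$\bar\Delta\ge m+w_Y(b)\qquad\text{and}\qquad \bar A\ge m+x_Y(b).$$

*Proof.* Put $v_i=\mathbb E[T_i\mid\mathcal G_{i-1}]-m\ge0$ and $u_i=X_i+v_i$. Then
$$u_{i+1}+m=\mathbb E[t_{i+1}'-t_i\mid\mathcal G_i].$$
Job $i+1$ enters server $k$ after job $i$ leaves it, so
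$$t_{i+1}'-t_i\ \ge\ \sum_{j\le k}S_{i,j}+\sum_{j\ge k}S_{i+1,j}.$$
Also $t_{i+1}'-t_i\ge T_i$. Let $Y_i$ be the value of $Y$ for job $i$. Taking conditional expectations gives
$$u_{i+1}\ge Y_i,\qquad \mathbb E[u_{i+1}\mid\mathcal G_{i-1}]\ge v_i.\tag{3}$$

Let $a=\bar A-m=\limsup_N N^{-1}\sum_{i\le N}\mathbb E[u_i]$. By (3), $a\ge x_Y(0)$. If $a\ge x_Y(\beta(Y))$, set $b=\beta(Y)$. Otherwise choose $b<\beta(Y)$ with $x_Y(b)=a$. Write $x=x_Y(b)$ and $w=w_Y(b)$. Then
$$x\le a,\qquad b\le w,\qquad x\le 2w,\qquad\text{and either } w=b \text{ or } x=a .$$

It remains to prove $\bar\Delta\ge m+w$. We may assume that $\bar\Delta<\infty$. The area up to $t_i'$ is at least $(X_i+T_i)^2/2$, so all second moments below are finite.

Let $f(r)=r^2/2-wr$, and apply (1) with $\gamma=m+w$. The $i$th summand has mean $\mathbb E[f(u_i)-f(v_i)]$. By Jensen's inequality, $\frac12\mathbb E[(T_N-\gamma)^2]\ge\mathbb E[f(v_N)]$. Since $f(u_1)\ge-w^2/2$, we get
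$$\mathbb E\int_0^{t_N'}(\Delta(t)-\gamma)\,dt\ \ge\ \sum_{i=1}^{N-1}\mathbb E[f(u_{i+1})-f(v_i)]-\frac{w^2+\gamma^2}{2}.\tag{4}$$
We claim that
$$\mathbb E[f(u_{i+1})\mid\mathcal G_{i-1}]-f(v_i)\ \ge\ (w-b)\big(x-\mathbb E[u_{i+1}\mid\mathcal G_{i-1}]\big).\tag{5}$$

*1) $v_i\le2w$.* Here $f(v_i)\le0$. The variable $Y_i$ is independent of $\mathcal G_{i-1}$, so (2) and (3) give
$$\mathbb E[u_{i+1}^2/2-bu_{i+1}\mid\mathcal G_{i-1}]\ge(w-b)x .$$
Subtracting $(w-b)\,\mathbb E[u_{i+1}\mid\mathcal G_{i-1}]$ from both sides proves (5).

*2) $v_i>2w$.* The function $f$ is convex and increases on $[w,\infty)$. By (3) and Jensen's inequality, the left side of (5) is nonnegative. The right side is nonpositive because $\mathbb E[u_{i+1}\mid\mathcal G_{i-1}]>2w\ge x$.

Since $w=b$ or $x=a$, summing (5) shows that the right side of (4) is at least $-o(N)$. Finally $\mathbb E[t_N']\ge N\max_k m_k$, so $\bar\Delta\ge\gamma$. ∎

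### B. The Sharp Cost of Keeping One Update in the System

Call $S_1$ and $S_2$ *negatively dependent* if $\operatorname{Cov}(\phi(S_1),\psi(S_2))\le0$ for all nondecreasing $\phi,\psi$ for which the covariance exists. This is negative quadrant dependence [10]. It includes $S_2=g(S_1)\xi$ with $g$ nonincreasing and $\xi\ge0$ independent of $S_1$. In that case each job's own computation time shortens its transmission.

**Theorem 1.** *Suppose that either (a) $S_1,\dots,S_n$ are independent, or (b) $n=2$ and $S_1,S_2$ are negatively dependent. For every static policy at this operating point with property (L), and in particular every static lossless policy, there is one threshold $b'$ such that*
$$\bar\Delta_{b'}\ \le\ \bar\Delta+\frac1m\sum_{j<k}m_jm_k\ \le\ \frac{3n}{2n+1}\,\bar\Delta,$$
$$\bar A_{b'}\ \le\ \bar A+m-\max_km_k\ \le\ \frac{2n}{n+1}\,\bar A .$$
*For every $n$, neither factor can be reduced.*

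*Proof.* Take $b$ from Lemma 2, and put
$$X=\max(b,Y),\qquad O=Z-Y,\qquad X'=X+O\ \ge\ Z .$$
We first show that adding $O$ increases the variance by a controlled amount:
$$\operatorname{Var}X'-\operatorname{Var}X=2\operatorname{Cov}(X,O)+\operatorname{Var}O\ \le\ my-\sum_km_k^2.\tag{6}$$
The calculation adapts Kingman's variance argument for the Lindley recursion [11]. Set $Y^{(n)}=S_n$. For $k<n$ set
$$J_k=\min(Y^{(k+1)},m_k),\qquad R_k=(Y^{(k+1)}-m_k)_+,\qquad Y^{(k)}=S_k+R_k .$$
Then $Y=Y^{(1)}$ and $O=\sum_{k<n}J_k$. Write $y_k=\mathbb E[Y^{(k)}]$ and $M_k=m_k+\dots+m_n$, so that $y_k\le M_k$. Let
$$d_k=m_k-\mathbb E[J_k]=y_k-y_{k+1}\in[0,m_k].$$

Since $0\le J_k\le m_k$, we have $\operatorname{Var}J_k\le d_k\mathbb E[J_k]$. Since $J_k=m_k$ whenever $R_k>0$, we have $\operatorname{Cov}(J_k,R_k)=d_k\mathbb E[R_k]$. Therefore
$$\begin{aligned}
\delta_k&:=\operatorname{Var}J_k+2\operatorname{Cov}(J_k,R_k)\ \le\ d_k\big(y_{k+1}+\mathbb E[R_k]\big)\\
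&\le M_{k+1}(y_k-y_{k+1})+m_k(y_k-m_k)\\
&=M_ky_k-M_{k+1}y_{k+1}-m_k^2 .
\end{aligned}$$
The sum telescopes, and $M_ny_n=m_n^2$. Thus $\sum_{k<n}\delta_k\le my-\sum_km_k^2$. To obtain (6), it suffices to bound its left side by $\sum_{k<n}\delta_k$.

*1) Case (a).* The variable $O$ is nondecreasing in each $S_j$, and $X-Y=(b-Y)_+$ is nonincreasing in each $S_j$. Harris's inequality [12] says that nondecreasing functions of independent variables are nonnegatively correlated. Hence $\operatorname{Cov}(X,O)\le\operatorname{Cov}(Y,O)$, and the left side of (6) is at most $\operatorname{Var}Z-\operatorname{Var}Y$. Independence also gives
$$\operatorname{Var}Y^{(k)}=\operatorname{Var}S_k+\operatorname{Var}Y^{(k+1)}-\delta_k .$$
Summing over $k$ shows that $\operatorname{Var}Z-\operatorname{Var}Y=\sum_{k<n}\delta_k$.

*2) Case (b).* Here $O=J_1=\min(S_2,m_1)$. Write $X=\max(b,S_1)+R'$, where $0\le R'\le R_1$. Negative dependence gives $\operatorname{Cov}(\max(b,S_1),J_1)\le0$. Also
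$$\operatorname{Cov}(R',J_1)=d_1\mathbb E[R']\le\operatorname{Cov}(R_1,J_1).$$
So the left side of (6) is at most $\delta_1$.

This proves (6), whose right side is nonnegative because $y\ge\max_k m_k$. Now $\mathbb E[X']=\mathbb E[X]+m-y$ is at least both $\mathbb E[X]$ and $m$. It follows that
$$\begin{aligned}
\frac{\mathbb E[X'^2]}{2\mathbb E[X']}&=\frac{\mathbb E[X']}{2}+\frac{\operatorname{Var}X'}{2\mathbb E[X']}\\
&\le\frac{\mathbb E[X]+m-y}{2}+\frac{\operatorname{Var}X}{2\mathbb E[X]}+\frac{my-\sum_km_k^2}{2m}\\
&=w_Y(b)+\frac{m^2-\sum_km_k^2}{2m}.
\end{aligned}$$
Apply Lemma 1(ii) to $X'$ to obtain $b'$. Together with Lemma 2, this gives both additive bounds.

The two additive terms are at most $(n-1)m/(2n)$ and $(n-1)m/n$. Lemma 2 also gives
$$\bar\Delta\ge m+\frac y2\ge\frac{2n+1}{2n}\,m,\qquad \bar A\ge m+y\ge\frac{n+1}{n}\,m .$$
The multiplicative bounds follow.

For sharpness, let every $S_k$ equal $1$. Generating one job per unit time gives $\bar\Delta=n+\frac12$ and $\bar A=n+1$. Every threshold policy has $\bar\Delta_b\ge3n/2$ and $\bar A_b\ge2n$. ∎

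Because one threshold serves both metrics, Theorem 1 applies to the weighted objective $\omega_1\bar\Delta+\omega_2\bar A$ of [1]. For any tradeoff function $g$, optimizing the explicit formulas of Section II-B over $\theta$ and $b$ approximates the best static lossless policy within the stated factors.

### C. Dependent Stages and Adaptive Operating Points

We now drop all assumptions on the dependence between stages. The policy may also choose a new operating point for every job.

**Theorem 2.** *For every $n$, every set $\Theta$, and every policy with property (L), in particular every lossless policy,*
$$\inf_{\theta\in\Theta}\Delta^\circ(\theta)\ \le\ \tfrac32\,\bar\Delta .$$
*No smaller constant is valid for all $n$.*

*Proof.* Let $\gamma=\frac23\inf_\theta\Delta^\circ(\theta)$ and $H(r)=(r-\gamma)_+^2/2$. Fix an operating point and put $h=\mathbb E[(Z-\gamma)_+^2]$. By Minkowski's inequality,
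$$\big\|(Z-\gamma/2-\sqrt h)_+\big\|_2\le\gamma/2+\sqrt h .$$
Hence $\beta(Z)\le\gamma/2+\sqrt h$. Since $m+\beta(Z)\ge3\gamma/2$, we get $\sqrt h\ge\gamma-m$. Thus every operating point satisfies
$$\mathbb E[H(Z)]\ge(\gamma-m)_+^2/2.\tag{7}$$

Define $L_0=0$ and $L_i=\max(L_{i-1}-X_i,Z_i)$. Deliveries occur in order, so $L_i\le T_i$ by induction. Let $\ell=\mathbb E[L_i\mid\mathcal G_{i-1}]$. We claim that
$$\frac{X_i^2}2+X_i(\ell-\gamma)+\mathbb E[H(L_i)\mid\mathcal G_{i-1}]\ \ge\ H(L_{i-1}).\tag{8}$$
Put $r=L_{i-1}-X_i$, so that $L_i\ge r$.

*1) $r\ge\gamma$.* The left side of (8) is at least $X_i^2/2+X_i(r-\gamma)+H(r)$, which equals $H(L_{i-1})$.

*2) $r<\gamma$.* Put $\kappa=(L_{i-1}-\gamma)_+$ and $s=X_i-\kappa\ge0$. Then
$$\frac{X_i^2}2+X_i(\ell-\gamma)-H(L_{i-1})=\frac{s^2}{2}+s(\ell-\gamma)+\kappa(s+\ell-\gamma).$$
The last term is nonnegative, because $\kappa>0$ implies $\ell\ge r=\gamma-s$. Let $m$ be the mean at $\theta_i$. Since $\ell\ge m$, the other two terms sum to at least $-(\gamma-m)_+^2/2$. Now (7) and $L_i\ge Z_i$ give (8).

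Take expectations in (8) and sum over $i$. In (1), use $T_i\ge L_i$ and $(T_N-\gamma)^2/2\ge H(L_N)$. This yields
$$\mathbb E\int_0^{t_N'}(\Delta(t)-\gamma)\,dt\ \ge\ -\gamma^2/2\qquad\text{for every }N,$$
so $\bar\Delta\ge\gamma$. Unit service times give the ratio $3n/(2n+1)$, which tends to $3/2$. ∎

The proof uses the tandem structure only through $t_i'\ge\max(t_{i-1}',t_i+Z_i)$. It therefore also applies to in-order delivery with parallel processors at each stage.

### D. Packet Management

A policy that discards packets can select jobs according to their realized service times, so (L) may fail. No such selection is possible when computation times are constant.

**Proposition 1.** *Let $n=2$, and suppose that $S_1$ is a constant at each operating point. Then every policy has property (L). Hence Lemma 2 and Theorem 1 hold for all static policies, and Theorem 2 holds for all policies.*

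*Proof.* When a transmission starts, it is already known whether its packet will be indexed. Generate the duration of the $i$th indexed transmission from an independent uniform variable $\xi_i$. Let $U$ collect the policy's randomization and the variables that generate all other transmissions. Put $\mathcal G_i=\sigma(U,\xi_1,\dots,\xi_i)$.

The history up to the start of the $i$th indexed transmission is $\mathcal G_{i-1}$-measurable, and it determines $t_i$ and $\theta_i$. Indexed jobs visit both servers in order. ∎

For random service times and any number of stages, we have the following bound.

**Theorem 3.** *Let $S_1,\dots,S_n$ be independent. Every static policy, with any discarding, reordering or idling, satisfies $\bar\Delta\ge\max(m,\beta(Z))$. Consequently,*
$$\Delta^\circ(\theta)\le\bar\Delta+m\le2\bar\Delta .$$

*Proof.* We use the forward view of age, which underlies the equivalent queue of [1] and is explicit in [13]. For a stopping time $\tau$, let $F(\tau)$ be the first delivery time of a job with time stamp greater than $\tau$. Let $S_k(\tau)$ be the duration of the first service that server $k$ starts on such a job.

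Service is non-preemptive, so no such job reaches server $k+1$ before that service ends. Hence
$$F(\tau)-\tau\ \ge\ Z(\tau):=\sum_kS_k(\tau).$$
By independence, each service time can be drawn when its service starts. Thus $Z(\tau)$ is distributed as $Z$ and is independent of the history up to $\tau$. Fix $K>0$ and write $D=t_N'$.

*1) The bound $\bar\Delta\ge m$.* The age $\Delta(t)$ is the length of the set $\{\tau\in[0,t]:F(\tau)>t\}$. Therefore
$$\int_0^D\Delta(t)\,dt=\int_0^D\big(\min(F(\tau),D)-\tau\big)\,d\tau\ \ge\ \int_0^D\min(Z(\tau),K)\,d\tau-K^2 .$$
The event $\{\tau<D\}$ is determined by the history up to $\tau$. So the right side has mean $\mathbb E[\min(Z,K)]\,\mathbb E[D]-K^2$. Let $N\to\infty$ and then $K\to\infty$.

*2) The bound $\bar\Delta\ge\beta(Z)$.* Define $\tau_0=0$ and
$$\ell_j=\min(F(\tau_j)-\tau_j,K),\qquad \tau_{j+1}=\tau_j+\ell_j .$$
Then $\ell_j\ge\min(Z(\tau_j),K)$, so $\tau_j\to\infty$ almost surely. On $[\tau_j,\tau_{j+1})$ we have $\Delta(t)\ge t-\tau_j$. It follows that
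$$\int_0^D\Delta(t)\,dt\ \ge\ \sum_{j:\tau_j<D}\frac{\ell_j^2}{2}-\frac{K^2}2 .$$
Let $\beta_K=\beta(\min(Z,K))$. Conditionally on the history up to $\tau_j$, Lemma 1(i) bounds the mean of $\ell_j^2/2$ below by $\beta_K$ times the mean of $\ell_j$. The right side therefore has mean at least $\beta_K\mathbb E[D]-K^2/2$. Let $N\to\infty$, and then use $\beta_K\to\beta(Z)$ as $K\to\infty$. ∎

### E. Poisson Arrivals

In [1], jobs arrive as a Poisson process of rate $\lambda$ and can be admitted only on arrival. A policy for that model is a randomized policy for ours, so all our lower bounds remain valid.

The threshold policy now admits the first arrival after its threshold time. This adds an independent exponential variable of mean $1/\lambda$ to each $X_i$. The average peak AoI rises by $1/\lambda$, and the average AoI becomes
$$m+\frac{x_Z(b)w_Z(b)}{x_Z(b)+1/\lambda}+\frac1\lambda\ \le\ \bar\Delta_b+\frac1\lambda .$$
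Theorems 1 and 2 thus hold with an extra term $1/\lambda$ in each upper bound.

The factor $2$ of Theorem 3 holds with no extra term. Indeed, $F(\tau)-\tau$ now also includes the wait for the next arrival, so the first part of its proof gives $\bar\Delta\ge m+1/\lambda$.

## IV. Numerical Results and Discussion

We first evaluate the bounds for the tradeoff used in [1], with jobs generated at will. Let the computation time be a constant $p$, and let the transmission time $S$ be exponential with mean $15e^{-0.1p}$. Then $Y=\max(p,S)$. By Lemma 2 and Proposition 1, no static policy at $p$ has average AoI below $m+\beta(Y)$, whatever packet management it uses. Solving the scalar equation for $\beta$ gives the following rounded values.

| $p$ | 1 | 4 | 7 | 10 |
|---|---|---|---|---|
| Lower bound $m+\beta(Y)$ | 26.8 | 23.1 | 21.2 | 21.4 |
| Threshold policy $m+\beta(Z)$ | 27.1 | 24.4 | 23.6 | 24.3 |

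Three examples show what can change when the hypotheses are removed.

*1) Discarding can beat $6/5$.* Let $S_2=1$, and let $S_1$ be $0$ with probability $1/5$ and $1$ otherwise. Then $\Delta^\circ=247/90$. Consider a policy that runs in cycles. Each cycle starts at a time $t$ with both servers free and one computed packet waiting, and a job is generated at $t$.

- If its computation is not instantaneous, send the waiting packet. The cycle ends at $t+1$.
- Otherwise, discard the waiting packet, send the new one, and generate another job at $t+\frac12$. The cycle ends as soon as both servers are free.

A cycle has length $C=3/2$ with probability $0.16$, and $C=1$ otherwise. The packet sent at its start has age $\alpha=0$ with probability $0.2$. In the other cycles $C=1$ and $\alpha$ has mean $0.98$. Hence
$$\bar\Delta=1+\frac{\mathbb E[C^2/2+C\alpha]}{\mathbb E[C]}=1+\frac{0.6+0.784}{1.08}=\frac{308}{135}.$$
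The ratio is $\Delta^\circ/\bar\Delta=741/616>6/5$.

*2) Discarding and adaptation together can gain much more.* Let $B$ be $1$ with probability $1/4$ and $0$ otherwise. The two operating points $(S_1,S_2)=(0,B)$ and $(B,0)$ both have $\Delta^\circ=7/12$. In each cycle, generate a job of the first kind and then one of the second kind.

- If the second is computed instantly, deliver it and start the next cycle after time $1/3$.
- Otherwise, send the first and start the next cycle after time $1$.

The system time is $1$ with probability $1/16$ and $0$ otherwise. So $\bar\Delta=1/16+1/3=19/48$, and the ratio is $28/19\approx1.47$.

*3) Theorem 3 needs independence.* Let $(S_1,S_2)$ equal $(1,0)$ or $(2,K)$ with equal probability. Discarding every job whose computation took time $2$ gives an average AoI that does not depend on $K$. In contrast, $\Delta^\circ\ge K/2$.

## V. Conclusions

We bounded the benefit of keeping several updates in a non-preemptive tandem. For static lossless policies with independent stages, the worst-case factors are exactly $3n/(2n+1)$ in average AoI and $2n/(n+1)$ in average peak AoI. Under arbitrary dependence and per-job adaptation of lossless policies, the worst-case factor in average AoI over all $n$ is exactly $3/2$.

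Two constants remain undetermined. The first is the exact factor for a given $n$ under arbitrary dependence or adaptation, which lies between $3n/(2n+1)$ and $3/2$. The second is the exact factor for static policies that discard packets, with independent stages. For $n=2$ it lies between $741/616$ and $2$.
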